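# Hardness of Directed Rooted Steiner Networks with Relaxed Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The directed rooted $k$-connectivity problem asks for a cheapest subgraph with $k$ disjoint dipaths from a root to every terminal. Its known label cover reductions produce instances that become trivial if half of the dipaths may be given up, or if arcs may be bought twice. We show that the problem stays hard under much stronger relaxations. For every $\epsilon>0$ there is a $\delta>0$ such that it is NP-hard to find even $k^\epsilon$ disjoint dipaths per terminal at $n^\delta$ times the optimal cost of $k$ dipaths. This holds on acyclic digraphs with unit costs and $k\ge n^\delta$, and with unlimited copies of arcs. When copies are allowed, we also show that repeating one Steiner tree gives the best possible guarantee up to a factor $k^\epsilon\,\mathrm{polylog}(n)$, unless NP has quasi-polynomial-time algorithms. Finally, for exact arc connectivity with any fixed number $q$ of terminals, we show that the trivial ratio $q$ is optimal unless P = NP.

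## 1 Introduction

A network that distributes data from one source should keep working when some of its links fail. This leads to the *directed rooted $k$-connectivity* problem. The input is a digraph with non-negative arc costs, a root $r$, a set $T$ of terminals and an integer $k$. We seek a cheapest subgraph containing $k$ disjoint dipaths from $r$ to each terminal. The case $k=1$ is the *directed Steiner tree* (DST) problem. DST can be approximated within $O(|T|^\epsilon)$ in polynomial time for every fixed $\epsilon>0$, and within a polylogarithmic factor in quasi-polynomial time [7].

Cheriyan, Laekhanukit, Naves and Vetta [8] showed that the problem for general $k$ is as hard to approximate as label cover. They also proved a hardness bound of $k^\epsilon$ for some $\epsilon>0$. The dependence on $k$ and $|T|$ was strengthened by Laekhanukit [16], by Manurangsi [19], and by Liao, Chen, Laekhanukit and Zhang [17].

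These reductions all use *padding*. Each terminal receives many dipaths of zero cost. Those dipaths occupy the unwanted routes, so the remaining dipaths are forced to encode a labeling. The hardness therefore depends on meeting the requirement almost exactly. In the instances of [8], one gets $k-1$ dipaths for free, and one gets $k$ dipaths for free by buying the zero-cost arcs twice.

In other network design problems, some slack in the connectivity makes a large difference. Undirected survivable set connectivity is label-cover hard, yet it has a polylogarithmic approximation if a logarithmic factor of the connectivity may be lost [6]. In online undirected network design, an arbitrarily small constant loss gives a polylogarithmic ratio independent of $k$ [12].

It is natural to ask whether slack likewise makes directed rooted $k$-connectivity as easy as DST. As far as we know, the only lower bounds for the relaxed problem are those inherited from DST. These are the polylogarithmic bound of [13] and recent superpolylogarithmic bounds under subexponential-time hypotheses (see [5] and the concurrent work listed there). By [7], DST cannot supply a fixed polynomial factor. We prove a polynomial lower bound that survives the loss of almost all of the connectivity.

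### 1.1 Definitions and notation.

We write $n$ for the number of vertices and $[m]$ for $\{1,\dots,m\}$. An arc of cost zero is called *free*.

A *multi-subgraph* $H$ assigns a non-negative integer multiplicity to each arc and pays for every copy. An arc of positive multiplicity is *bought*. Let $\lambda(H)$ be the largest $j$ such that $H$ has $j$ arc disjoint $r,t$-dipaths for every terminal $t$, where copies count as different arcs. For an ordinary subgraph $H$, define $\kappa(H)$ in the same way with openly disjoint dipaths.

Theorems 1 and 2 compare $\kappa$ for subgraphs with $\lambda$ for multi-subgraphs. They therefore apply to the openly disjoint version, the arc disjoint version, and the version with copies.

All random choices are uniform unless stated otherwise, and $\operatorname{avg}$ denotes a uniform average.

### 1.2 Summary of our results.

Our main result is the following.

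**Theorem 1.** *For every $\epsilon\in(0,1)$ there is a $\delta>0$ such that the following two cases are NP-hard to distinguish. The input is an acyclic instance with unit costs and $k\ge n^\delta$, together with a budget $B$.*

- *Yes: some subgraph $H$ of cost at most $B$ has $\kappa(H)\ge k$.*
- *No: every multi-subgraph $H$ of cost at most $n^\delta B$ has $\lambda(H)<k^\epsilon$.*

Thus, unless P = NP, no polynomial-time algorithm loses only a factor $n^{o(1)}$ in both cost and connectivity. For comparison, the bound in terms of $n$ in [8] is $2^{\log^{1-\epsilon}n}$. It assumes that NP has no quasi-polynomial-time algorithms, and it requires exact connectivity.

Our $\delta$ is very small, and we have not optimized it. It must tend to zero with $\epsilon$, because an algorithm can buy $\lceil k^\epsilon\rceil$ copies of an approximate Steiner tree.

More generally, $j$ copies of a Steiner tree give connectivity $j$ at $j\cdot\mathrm{polylog}(n)$ times the optimal cost, in quasi-polynomial time. Under the assumption used in [8], this is nearly best possible for all $j$ at once.

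**Theorem 2.** *Let $\epsilon\in(0,1)$ and assume $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}(n)})$. No quasi-polynomial-time algorithm distinguishes the following cases, even on acyclic instances with $O(1/\epsilon)$ layers and $k\ge 2^{\log^{1-\epsilon}n}$.*

- *Yes: some subgraph $H$ of cost at most $1$ has $\kappa(H)\ge k$.*
- *No: for every $j\in[k]$, every multi-subgraph $H$ with $\lambda(H)\ge j$ costs at least $j/k^\epsilon$.*

Taking $j=k$ shows that, under this assumption, the version with copies has no $k^{1-\epsilon}\,\mathrm{polylog}(n)$-approximation. A multi-subgraph supports coded multicast at rate $k$ exactly when $\lambda(H)\ge k$ [1]. This version is therefore the problem of minimum-cost multicast with network coding and integral link rates. With fractional rates, that problem is a linear program [18].

Our last result concerns exact connectivity with few terminals. For two terminals, [8] gave a 2-approximation and a lower bound of about $1.00009$. For $q$ terminals, the union of $q$ minimum-cost flows has ratio $q$. Liao et al. [17] proved a lower bound of $\Omega(q/\log q)$ assuming $\mathrm{NP}\ne\mathrm{ZPP}$, and of $\Omega(q)$ under a planted clique hypothesis. We determine the threshold.

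**Theorem 3.** *For every fixed $q\ge2$ and $\epsilon>0$, the directed rooted $k$-arc-connectivity problem with $q$ terminals, with $k$ part of the input, is NP-hard to approximate within $q-\epsilon$, even on acyclic digraphs.*

### 1.3 Our techniques.

For Theorems 1 and 2 we replace padding by bottlenecks. Vertices carry indices from vector spaces, and arcs follow linear projections between these spaces. A terminal owns $k$ indices at each level. Along its intended route they stay distinct. After any wrong turn they collapse to $k^\eta$ indices, for a small constant $\eta$. Unwanted routes remain open, but together they carry little flow.

The projections are built from Nisan–Wigderson designs [20]. Related collapsing effects drive the integrality gap of Zosin and Khuller [22] and the recent DST reductions; see [5].

Theorem 1 also needs a polynomial gap for the directed Steiner forest problem. The gap of Dodis and Khanna [10] is subpolynomial, so we prove the required statement directly. A dipath spells out a candidate exact cover and carries two evaluations of a polynomial that represents it. Polynomial evaluation tests and first-error arguments also appear in [5]. We further use Behrend's convexity argument [4], applied to digraphs as in Hesse [14], and the mixing property of inner products [9]. We then put several forest instances in series and analyze them like a walk on an expander [2].

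Theorem 3 does use padding. It combines a multi-prover view of label cover in the style of Feige [11] with the idea, from [17], of letting one terminal check many constraints.

## 2 Projections that replace padding

This section gives the gadget shared by Theorems 1 and 2.

**Lemma 4.** *Fix an integer $h\ge1$ and $\eta\in(0,1)$. Given $k=2^s\ge2$ and a set $I$ with $|I|\le k$, one can construct in time $k^{O(1)}$ vector spaces $Z_0,\dots,Z_h$ over $\mathbb F_2$, with $|Z_0|=k$ and $|Z_\ell|=k^{O(1)}$, and linear maps $\pi_{\ell,i}:Z_\ell\to Z_{\ell-1}$ for $\ell\in[h]$ and $i\in I$, with the following properties.*

*(a) For random $z\in Z_\ell$, the vectors $\pi_{\ell,i}(z)$, $i\in I$, are uniform and pairwise independent.*

*(b) For each $(i_1,\dots,i_h)\in I^h$ one can construct subspaces $A_\ell\subseteq Z_\ell$ of size $k$, for $0\le\ell\le h$, such that $\pi_{\ell,i_\ell}$ maps $A_\ell$ bijectively onto $A_{\ell-1}$, while $|\pi_{\ell,i}(A_\ell)|\le k^\eta$ for every $i\ne i_\ell$.*

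*Proof.* Let $b=\lceil4^{1/\eta}\rceil$. A word in $[b]^s$ agrees in more than $\eta s$ positions with at most $2^sb^{s-\eta s}\le b^s/2^s$ words. So a greedy choice gives $2^s$ words, any two of which agree in at most $\eta s$ positions. Identify $I$ with a set of these words, and write $i(m)$ for the $m$-th letter of $i$.

Let $Z_\ell$ be the space of binary matrices with $s$ rows and $(b+2)^\ell$ columns. Write $z\in Z_\ell$ as $b+2$ matrices from $Z_{\ell-1}$ placed side by side, $z=(z^1,\dots,z^b,y,y')$. Let $\mathrm{sel}_i(z)\in Z_{\ell-1}$ be the matrix whose $m$-th row is the $m$-th row of $z^{i(m)}$. Identify $Z_{\ell-1}$ linearly with a finite field, choose distinct field elements $\theta_i$ for $i\in I$, and put
$$\pi_{\ell,i}(z)=\mathrm{sel}_i(z)+y+\theta_iy'.$$
For $i\ne i'$, the map $(y,y')\mapsto(y+\theta_iy',\,y+\theta_{i'}y')$ is a bijection. This proves (a).

For (b), we give each $A_\ell$ a basis of $s$ matrices, the $m$-th of which is supported on row $m$. Start with $A_0=Z_0$. To obtain the $m$-th basis matrix of $A_\ell$, put the $m$-th basis matrix of $A_{\ell-1}$ in the slot $z^{i_\ell(m)}$ and zero in all other slots. The map $\pi_{\ell,i}$ sends the new matrix to the old one if $i(m)=i_\ell(m)$, and to zero otherwise. Its rank on $A_\ell$ is therefore $s$ if $i=i_\ell$, and at most $\eta s$ if $i\neq i_\ell$. □

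A *route* is a pair $(\mathbf i,z)$ with $\mathbf i=(i_1,\dots,i_h)\in I^h$ and $z\in Z_h$. Its *blocks* are
$$B_h=z+A_h,\qquad B_{\ell-1}=\pi_{\ell,i_\ell}(B_\ell).$$
Its *threads* are the sequences $(z_0,\dots,z_h)$ with $z_h\in B_h$ and $z_{\ell-1}=\pi_{\ell,i_\ell}(z_\ell)$. We use three consequences of Lemma 4.

- **(R1)** A route has $k$ threads, and any two of them differ at every level.
- **(R2)** For fixed $\mathbf i$ and random $z$, the last entry of a random thread is uniform in $Z_h$.
- **(R3)** For fixed $\mathbf i$, any $i\ne i_\ell$, and any function $\mu\ge0$ on $Z_{\ell-1}$,
$$\mathbb E_z\sum_{y\in\pi_{\ell,i}(B_\ell)}\mu(y)\le k^\eta\operatorname{avg}\mu .$$

The last one holds because $\pi_{\ell,i}(B_\ell)$ is a uniformly random coset of $\pi_{\ell,i}(A_\ell)$.

## 3 Hardness of relaxed connectivity with many terminals

### 3.1 A gap instance of directed Steiner forest.

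In EXACT COVER we are given sets $S_1,\dots,S_N$ and must decide whether some of them partition a given universe $S$. This problem is NP-complete [15]. By repeating sets, we may assume that $N$ is large and that $S\subseteq\{0,\dots,N-1\}$.

**Lemma 5.** *There are a constant $c$ and a polynomial-time algorithm that maps an instance of* EXACT COVER *to an integer $p$ with $N\le p\le N^{O(1)}$, an acyclic digraph $G$ with at most $p^c$ vertices, and a set $\mathcal D$ of source–sink pairs, called demands. All positive arc costs equal the reciprocal of one integer of size $p^{O(1)}$, and the following hold.*

- *If an exact cover exists, then a subgraph of cost $1$ connects all demands.*
- *Otherwise, every subgraph of cost at most $p$ connects at most a $1/p$ fraction of the demands.*

#### 3.1.1 Directions.

Let $L=2N+1$ and $d=48\cdot36$. Choose a prime $p$ between $dL^{2d+1}$ and $2dL^{2d+1}$, and let $F$ be the field of size $Q=p^{36}$. Over $F$, define
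$$g_i=\sum_{e\in S_i}X^e,\qquad g=\sum_{e\in S}X^e.$$
These polynomials have degree less than $N$. Since $p>N$, a subfamily is an exact cover if and only if its polynomials sum to $g$.

A *direction* is a vector $a\in F^{48}$. Using a basis over $\mathbb F_p$, we also view $a$ as a vector of $d$ digits $a_1,\dots,a_d\in\{0,\dots,p-1\}$. Its *tag* is
$$\Big(\lfloor La_1/p\rfloor,\dots,\lfloor La_d/p\rfloor,\ \sum_e a_e^2\Big)\ \in\ K:=(\mathbb Z_{L^2})^d\times\mathbb Z_{Ldp^2}.$$
Note that $|K|\le p^3$. The group of *positions* is $\Omega=F^{48}\times K$. We write $\hat a\in\Omega$ for $a$ together with its tag.

**Claim 6.** *If directions $a^1,\dots,a^L,a$ satisfy $\hat a^1+\dots+\hat a^L=L\hat a$, then they are all equal.*

*Proof.* A sum of $L$ tags never reaches the moduli, so the equation holds over the integers in each tag coordinate. Equality of the sums of floors gives $|\sum_m a^m_e-La_e|<p$ for each digit $e$. This difference is divisible by $p$, so it is zero. The last tag coordinate gives $\sum_m\|a^m\|^2=L\|a\|^2$. Together these imply $\sum_m\|a^m-a\|^2=0$. □

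Split a direction $a$ into four pairs of vectors in $F^6$. Let $\tau(a)=(x_1,x_2,y_1,y_2)\in F^4$ list the four inner products.

**Claim 7.** *For all $\phi,\psi:F^{48}\to[0,1]$ and $\tau_0\in F^4$,*
$$\mathbb E_{\xi,a}\big[\phi(\xi)\,\psi(\xi+a)\,\mathbf 1[\tau(a)=\tau_0]\big]\le Q^{-4}\operatorname{avg}\phi\,\operatorname{avg}\psi+Q^{-6}.$$

*Proof.* Write the indicator as the average of $\chi(\tau(a)-\tau_0)$ over the $Q^4$ additive characters $\chi$ of $F^4$. The trivial character gives the first term.

A nontrivial $\chi$ depends on at least one of the inner products, say $\langle b,b'\rangle$. In any Fourier coefficient of $a\mapsto\chi(\tau(a))$, the average over $b$ vanishes for all but one value of $b'$. So every Fourier coefficient has modulus at most $Q^{-6}$. By Parseval's identity and Cauchy–Schwarz, $|\mathbb E\,\phi(\xi)\psi(\xi+a)\chi(\tau(a))|\le Q^{-6}$. □

#### 3.1.2 Construction.

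The digraph $G$ has one source and one sink at each position. Between them lie $2N$ layers, in the order $(1,1),(1,2),\dots,(N,1),(N,2)$. At every position, each layer has one *paid arc* for each name $(x,v,y)\in F^3$. Paid arcs are vertex disjoint and cost $1/(2N|\Omega|Q^2)$ each.

A *state* is a pair $(v_1,v_2)\in F^2$. Consider a direction $a$ with $\tau(a)=(x_1,x_2,y_1,y_2)$. For this direction, the state is represented by the name
$$(x_1,\,v_1,\,v_2+y_1)\ \text{ in the layers }(i,1),\qquad (x_2,\,v_2,\,v_1+y_2)\ \text{ in the layers }(i,2).$$
For fixed $a$, distinct states have distinct names. For a polynomial $P$, write $P[a]$ for the state $(P(x_1),P(x_2))$.

For every direction $a$ and position $\omega$, add the following free arcs from position $\omega$ to position $\omega+\hat a$. They enter paid arcs at their tails and leave them at their heads, and states are represented with respect to $a$.

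- Join the source to the states $(0,0)$ and $g_1[a]$ of layer $(1,1)$.
- Join each state of layer $(i,1)$ to the same state of layer $(i,2)$.
- For $i<N$, join each state $\mathbf v$ of layer $(i,2)$ to the states $\mathbf v$ and $\mathbf v+g_{i+1}[a]$ of layer $(i+1,1)$.
- Join the state $g[a]$ of layer $(N,2)$ to the sink.

For each pair $(\omega,a)$ there is a demand from the source at $\omega$ to the sink at $\omega+L\hat a$. By Claim 6, different pairs give different demands.

**Construction size:** The numbers $N$, $|\Omega|$ and $Q$ are bounded by fixed powers of $p$, and $p=N^{O(1)}$.

**Completeness:** Take an exact cover, and let $P_i$ be the sum of the chosen polynomials among $g_1,\dots,g_i$. Buy all free arcs. In the layers $(i,1)$ and $(i,2)$, buy at every position all paid arcs with a name of the form $(x,P_i(x),y)$. The cost is $1$. The demand $(\omega,a)$ is connected through the states $P_1[a],\dots,P_N[a]=g[a]$.

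**Soundness:** Suppose that no exact cover exists, and fix a subgraph of cost at most $p$. All polynomials below have degree less than $N$.

Say that $P$ *passes step $i$* for the demand $(\omega,a)$ if both of the following paid arcs are bought:

- the arc representing $P[a]$ in layer $(i,1)$ at position $\omega+(2i-1)\hat a$;
- the arc representing $P[a]$ in layer $(i,2)$ at position $\omega+2i\hat a$.

A dipath for this demand has $L$ free arcs, and by Claim 6 they all have direction $a$. Hence the dipath yields polynomials $P_0=0,P_1,\dots,P_N$ such that
$$P_i-P_{i-1}\in\{0,g_i\},\qquad P_i\text{ passes step }i,\qquad P_N(x_1)=g(x_1).\tag{1}$$
Moreover $P_N\ne g$, since there is no exact cover.

We first define short lists of polynomials. Let $f_{ij}(\xi,x,v,y)$ be $1$ if layer $(i,j)$ has a bought arc named $(x,v,y)$ at some position in $\{\xi\}\times K$, and $0$ otherwise. Put
$$w_{ij}(x,v)=\operatorname{avg}_{\xi,y}f_{ij}(\xi,x,v,y),\qquad w_{ij}(P)=\operatorname{avg}_x w_{ij}(x,P(x)).$$
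At most $2Np|K|Q^{50}$ paid arcs are bought, so
$$\operatorname{avg}_x\sum_v w_{ij}(x,v)\le 2Np|K|\le p^5.$$
Two distinct polynomials agree at fewer than $N$ points, and $w_{ij}\le1$. So for any $m$ distinct polynomials, the values $w_{ij}(P)$ sum to at most $p^5+\binom m2N/Q$. For $m=2p^{17}$ this bound is less than $2p^5$. Therefore fewer than $2p^{17}$ polynomials have $w_{ij}(P)\ge p^{-12}$.

Let $\mathcal L_i$ consist of the polynomials with $w_{i1}(P)\ge p^{-12}$ or $w_{i2}(P)\ge p^{-12}$, and let $\mathcal L_0=\{0\}$. Then $|\mathcal L_i|\le4p^{17}$, and the lists do not depend on the demand.

Now choose a random demand $(\omega,a)$, and fix $i$ and $P$. The $F^{48}$-component $\xi$ of $\omega+(2i-1)\hat a$ is uniform and independent of $a$. If $P$ passes step $i$, then
$$f_{i1}\big(\xi,x_1,P(x_1),P(x_2)+y_1\big)\cdot f_{i2}\big(\xi+a,x_2,P(x_2),P(x_1)+y_2\big)=1.$$
Apply Claim 7 for each of the $Q^4$ values of $(x_1,x_2,y_1,y_2)$ and add the results. In the main term, averaging over $y_1$ and $y_2$ makes the last arguments uniform. We obtain
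$$\Pr[P\text{ passes step }i]\le w_{i1}(P)\,w_{i2}(P)+Q^{-2}.$$
For $P\notin\mathcal L_i$ this is at most $2p^{-24}$.

If the demand is connected, consider the sequence in (1). There are two cases.

- Some $P_i$ lies outside $\mathcal L_i$. The first such $P_i$ belongs to the fixed set $(\mathcal L_{i-1}+\{0,g_i\})\setminus\mathcal L_i$ and passes step $i$. By a union bound, this has probability at most $N\cdot8p^{17}\cdot2p^{-24}$.
- Otherwise $P_N\in\mathcal L_N\setminus\{g\}$, and $P_N$ agrees with $g$ at $x_1$. The inner product $x_1$ takes each value with probability at most $2/Q$. So this case has probability at most $4p^{17}\cdot2N/Q$.

The total is $16Np^{-7}+8Np^{-19}\le1/p$. This proves Lemma 5. □

### 3.2 Polynomial hardness for $k^\epsilon$ dipaths.

**Theorem 1 (restated).** *For every $\epsilon\in(0,1)$ there is a $\delta>0$ such that, on acyclic unit-cost instances with $k\ge n^\delta$, it is NP-hard to distinguish whether some subgraph of cost at most $B$ has $\kappa\ge k$, or every multi-subgraph of cost at most $n^\delta B$ has $\lambda<k^\epsilon$.*

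#### 3.2.1 Construction.

We first use general costs. Take $G$, $\mathcal D$, $p$ and $c$ from Lemma 5. Let $U$ be the set of sources of $G$ and $W$ its set of sinks. Set
$$I=W\times U\times[p],\qquad \eta=\epsilon/2,\qquad h=\big\lceil 5\big((4c+4)/\epsilon+1\big)\big\rceil .$$
Let $k$ be the least power of two with $k^{\epsilon/2}\ge p^{2c+2}$. Then $|I|\le p^{2c+1}\le k$. For large $p$ we also have
$$2|I|k^\eta\sqrt p<k^\epsilon\qquad\text{and}\qquad kp^{-h/5}\le 2/p\le1/4.\tag{2}$$
Apply Lemma 4 and build the following digraph.

- **Copies.** For each $\ell\in[h]$ and $z\in Z_\ell$, take a copy $G_{\ell,z}$ of $G$, with all costs divided by $|Z_\ell|$.
- **Gates.** For $0\le\ell\le h$, $z\in Z_\ell$ and $w\in W$, add a vertex $(\ell,z,w)$. It has a single incoming arc, called its *gate*, of cost $1/(|Z_\ell||W|)$. The gate starts at $r$ if $\ell=0$, and at the sink $w$ of $G_{\ell,z}$ otherwise.
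- **Connectors.** For $\ell\in[h]$, $z\in Z_\ell$ and $i=(w,u,\nu)\in I$, add a free arc from $(\ell-1,\pi_{\ell,i}(z),w)$ to the source $u$ of $G_{\ell,z}$.
- **Terminals.** Fix one sink $w_0\in W$. Create a terminal for each choice of demands $D_\ell=(u_\ell,w_\ell)\in\mathcal D$ and numbers $\nu_\ell\in[p]$, for $\ell\in[h]$, and of a vector $z\in Z_h$. Its route is $(\mathbf i,z)$, where $i_\ell=(w_{\ell-1},u_\ell,\nu_\ell)$. It receives a free arc from $(h,z',w_h)$ for each $z'\in B_h$.

**Construction size:** The digraph is acyclic. Since $h$ is constant and $k=p^{O(1)}$, its size is $p^{O(1)}$.

#### 3.2.2 Analysis.

**Completeness:** Suppose that an exact cover exists. Buy all free arcs, all gates, and the solution of Lemma 5 in every copy. The cost is $2h+1$.

Consider a terminal and one of its threads $(z_0,\dots,z_h)$. There is a dipath from $r$ to the terminal through the vertices $(\ell,z_\ell,w_\ell)$, which crosses each copy $G_{\ell,z_\ell}$ from $u_\ell$ to $w_\ell$. By (R1), the $k$ threads give $k$ openly disjoint dipaths.

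**Soundness:** Suppose that no exact cover exists, and let $H$ be a multi-subgraph of cost at most $\sqrt p$. We show that $\lambda(H)<k^\epsilon$.

Fix a terminal. Call one of its threads *open* if, for every $\ell\in[h]$, the bought arcs of $G_{\ell,z_\ell}$ connect the demand $D_\ell$. The *side gates* of the terminal are the gates of the vertices $(\ell-1,y,w)$, where $\ell\in[h]$, $i=(w,u,\nu)\ne i_\ell$ and $y\in\pi_{\ell,i}(B_\ell)$.

**Claim 8.** *If a terminal has no open thread, then its side gates separate it from $r$ in $H$.*

*Proof.* Take a dipath of $H$ from $r$ to the terminal that avoids the side gates, and trace it backwards. It arrives from some $(h,z_h,w_h)$ with $z_h\in B_h$.

Suppose that we have traced it to $(\ell,z_\ell,w_\ell)$, with $\ell\ge1$ and $z_\ell\in B_\ell$. Just before this vertex, the dipath crosses $G_{\ell,z_\ell}$ to the sink $w_\ell$. It enters that copy by the connector of some $i\in I$. If $i\ne i_\ell$, then the arc before the connector is a side gate. So $i=i_\ell$. Hence the dipath enters at $u_\ell$ and comes from $(\ell-1,\pi_{\ell,i_\ell}(z_\ell),w_{\ell-1})$. Continuing down to level $0$ gives an open thread. □

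**Claim 9.** *For a random terminal, the expected total multiplicity of its side gates is at most $|I|k^\eta\sqrt p$.*

*Proof.* Let $\mu_\ell(y,w)$ be the multiplicity of the gate of $(\ell,y,w)$. The gates of level $\ell$ cost $\operatorname{avg}\mu_\ell$ in total. Fix $\mathbf i$. By (R3), the expectation over $z$ is at most
$$k^\eta\sum_{\ell=1}^h\ \sum_{(w,u,\nu)\in I}\operatorname{avg}_y\mu_{\ell-1}(y,w)\;=\;|I|k^\eta\sum_{\ell=1}^h\operatorname{avg}\mu_{\ell-1}\;\le\;|I|k^\eta\sqrt p.\qquad\square$$

**Claim 10.** *A random terminal has an open thread with probability at most $1/4$.*

*Proof.* For a demand $D$, let $C_\ell(D)$ be the set of $z\in Z_\ell$ such that the bought arcs of $G_{\ell,z}$ connect $D$. Put $\beta_\ell(D)=|C_\ell(D)|/|Z_\ell|$. At each level, the bought arcs have unscaled cost above $p$ in at most a $p^{-1/2}$ fraction of the copies. Lemma 5 applies to all other copies, so
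$$\operatorname{avg}_D\beta_\ell(D)\le p^{-1/2}+p^{-1}\le2p^{-1/2}.\tag{3}$$

Fix $D_1,\dots,D_h$. For a real function $f$ on $Z_{\ell-1}$, define a function on $Z_\ell$ by
$$(M_\ell f)(z)=\operatorname{avg}_{\nu\in[p]}f\big(\pi_{\ell,(w_{\ell-1},u_\ell,\nu)}(z)\big).$$
Write $\|f\|=(\operatorname{avg}f^2)^{1/2}$. By Lemma 4(a), $M_\ell f$ is an average of $p$ pairwise independent random variables, each distributed as $f$. Hence $\|M_\ell f-\operatorname{avg}f\|\le p^{-1/2}\|f\|$. The triangle inequality now gives
$$\big\|\mathbf 1_{C_\ell(D_\ell)}\cdot M_\ell f\big\|\le\Big(\sqrt{\beta_\ell(D_\ell)}+p^{-1/2}\Big)\|f\|.\tag{4}$$

Let $f_0=1$ and $f_\ell=\mathbf 1_{C_\ell(D_\ell)}\cdot M_\ell f_{\ell-1}$. Then $f_h(z)$ is the probability, over $\nu_1,\dots,\nu_h$, that the thread ending at $z$ is open. By (R2) and (4), the expected number of open threads is
$$k\operatorname{avg}f_h\;\le\; k\|f_h\|\;\le\; k\prod_{\ell=1}^h\Big(\sqrt{\beta_\ell(D_\ell)}+p^{-1/2}\Big).$$
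The demands $D_\ell$ are independent. By (3) and Jensen's inequality, the average of the right side over the demands is at most $k(3p^{-1/4})^h$. For $p\ge3^{20}$ this is at most $kp^{-h/5}$, which is at most $1/4$ by (2). □

By Claim 9 and Markov's inequality, at least half of the terminals have side gates of total multiplicity at most $2|I|k^\eta\sqrt p$. By Claim 10, one of these terminals has no open thread. Claim 8 and (2) then give $\lambda(H)<k^\epsilon$.

**Unit costs:** Choose an integer $M=p^{O(1)}$ that is at least the number of arcs and is a common denominator of all costs. Replace each arc of cost $x$ by a dipath of $\max\{1,Mx\}$ unit-cost arcs, and let $B=(2h+2)M$. The solution from the completeness proof now costs at most $B$.

Conversely, take a multi-subgraph of the new digraph of cost at most $M\sqrt p$. Give each original arc the least multiplicity found on its dipath. This yields a multi-subgraph of the original digraph with the same value of $\lambda$ and cost at most $\sqrt p$.

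The gap is therefore $\sqrt p/(2h+2)$. Since $n=p^{O(1)}$ and $k\ge p$, both the gap and $k$ are at least $n^\delta$ for a suitable $\delta=\delta(\epsilon)>0$ and all large $N$. This proves Theorem 1. □

### 3.3 A nearly tight trade-off between cost and connectivity.

**Theorem 2 (restated).** *Let $\epsilon\in(0,1)$ and assume $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}(n)})$. On acyclic instances with $O(1/\epsilon)$ layers and $k\ge2^{\log^{1-\epsilon}n}$, no quasi-polynomial-time algorithm distinguishes whether some subgraph of cost at most $1$ has $\kappa\ge k$, or every multi-subgraph with $\lambda\ge j$ costs at least $j/k^\epsilon$ for all $j\in[k]$.*

#### 3.3.1 The label cover problem.

An instance consists of a $\Delta$-regular bipartite multigraph $(U,W,E)$, a set $\Sigma$ of labels, and a map $\sigma_e:\Sigma\to\Sigma$ for each edge. A labeling $f$ *satisfies* $e=uw$ if $\sigma_e(f(u))=f(w)$. The *value* of the instance is the largest fraction of edges satisfied by one labeling.

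**Theorem 11** (PCP theorem and parallel repetition [3, 21]). *There is a constant $\gamma>0$ such that, for every integer $\rho\ge1$, a 3SAT formula of size $N$ can be mapped in time $N^{O(\rho)}$ to a label cover instance with $\Delta=15^\rho$ and $|\Sigma|=2^{O(\rho)}$. Its value is $1$ if the formula is satisfiable, and at most $2^{-\gamma\rho}$ otherwise.*

Take $\rho=\lceil\log^{1/\epsilon}N\rceil$ and $k=2^{\lfloor\gamma\rho/8\rfloor}$. The value is then either $1$ or at most $k^{-8}$. For large $N$ we have $\Delta\le k^C$, where $C$ is an absolute constant.

#### 3.3.2 The reduction.

Apply Lemma 4 with
$$\eta=\epsilon/3,\qquad |I|=\lceil k^{\epsilon/3}\rceil,\qquad h=\lceil3C/\epsilon\rceil.$$
Then $|I|^h\ge\Delta$. For each $w\in W$, distribute the sequences $\mathbf i\in I^h$ as evenly as possible among the edges at $w$. Write $e(w,\mathbf i)$ for the edge that receives $\mathbf i$. For random $w$ and $\mathbf i$, each edge equals $e(w,\mathbf i)$ with probability at most $2/|E|$.

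We create $h+2$ levels of *sites*. The sites of level $-1$ are the pairs $(u,y)\in U\times Z_0$. For $0\le\ell\le h$, the sites of level $\ell$ are the tuples
$$(w,i_{\ell+1},\dots,i_h,z)\in W\times I^{h-\ell}\times Z_\ell.$$
Each site has one paid arc for each label. These arcs are vertex disjoint, and each costs the reciprocal of the number of sites in its level. We add the following free arcs, which again enter paid arcs at their tails and leave them at their heads.

- Join $r$ to every paid arc of level $-1$.
- If $e=e(w,\mathbf i)=uw$, join label $a$ at $(u,y)$ to label $\sigma_e(a)$ at $(w,i_1,\dots,i_h,y)$, for all $a$ and $y$.
- For $\ell\in[h]$, join each label at $(w,i_\ell,\dots,i_h,\pi_{\ell,i_\ell}(z))$ to the same label at $(w,i_{\ell+1},\dots,i_h,z)$.
- For each $w\in W$ and each route $(\mathbf i,z)$, create a terminal. Join to it all labels at the sites $(w,z')$ of level $h$ with $z'\in B_h$.

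**Construction size:** There are $2h+6=O(1/\epsilon)$ layers and $n=N^{O(\rho)}$ vertices. Thus $\log n=O(\rho^{1+\epsilon})$, and $k\ge2^{\log^{1-\epsilon}n}$ for large $N$.

**Completeness:** Let $f$ satisfy every edge. Buy all free arcs. At each site, buy the label that $f$ gives to the vertex $u$ or $w$ of that site. The cost is $h+2$. Each thread of a terminal gives a dipath from $r$, and these $k$ dipaths are openly disjoint by (R1).

**Soundness:** Suppose that the value is at most $k^{-8}$, and let $H$ be a multi-subgraph of cost $\alpha\le k$. The *load* of a site is the total multiplicity of its paid arcs. The average loads of the $h+2$ levels sum to $\alpha$.

The *side sites* of a terminal $(w,\mathbf i,z)$ are the sites $(w,i,i_{\ell+1},\dots,i_h,y)$ of level $\ell-1$, where $\ell\in[h]$, $i\ne i_\ell$ and $y\in\pi_{\ell,i}(B_\ell)$. Apply (R3), sum over $i$ and $\ell$, and average over $w$ and $\mathbf i$. This shows that the side sites of a random terminal have expected total load at most $|I|k^\eta\alpha$.

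Let $\Lambda(u)$ be the set of labels bought at some site $(u,y)$. Let $\Lambda(w,z)$ be the set of labels bought at the site $(w,z)$ of level $h$. Say that $z$ *covers* $e=uw$ if $\sigma_e(\Lambda(u))$ meets $\Lambda(w,z)$.

A dipath to a terminal that avoids its side sites follows one of its threads, and it keeps the same label on levels $0,\dots,h$. Hence such a dipath exists in $H$ only if some $z'\in B_h$ covers $e(w,\mathbf i)$.

Choose an edge $e=uw$ and a vector $z\in Z_h$ independently at random. Since $|Z_0|=k$, both $\Lambda(u)$ and $\Lambda(w,z)$ have expected size at most $k^2$. So the probability that one of them has more than $32k^3$ labels is at most $1/(16k)$.

For fixed $z$, choose one label at random from every non-empty set $\Lambda(u)$ and $\Lambda(w,z)$. A covered edge whose two sets have size at most $32k^3$ is then satisfied with probability at least $(32k^3)^{-2}$. Such edges therefore form a fraction at most $(32k^3)^2k^{-8}$ of $E$, which is at most $1/(16k)$ for large $k$.

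Thus $z$ covers $e$ with probability at most $1/(8k)$. By (R2), the probability that some $z'\in B_h$ covers $e(w,\mathbf i)$, for a random terminal, is at most $k\cdot2\cdot1/(8k)=1/4$.

By Markov's inequality, some terminal has no such $z'$ and has side sites of total load at most $2|I|k^\eta\alpha$. The paid arcs of these sites separate it from $r$. Hence
$$\lambda(H)\le4k^{2\epsilon/3}\alpha.$$
It follows that a multi-subgraph with $\lambda\ge j$, where $j\le k$, costs at least $j/(4k^{2\epsilon/3})$. (This is immediate if it costs more than $k$.) Divide all costs by $h+2$. Since $4(h+2)\le k^{\epsilon/3}$ for large $k$, Theorem 2 follows. □

## 4 Exact connectivity with $O(1)$ terminals

**Theorem 3 (restated).** *For every fixed $q\ge2$ and $\epsilon>0$, the directed rooted $k$-arc-connectivity problem with $q$ terminals, with $k$ part of the input, is NP-hard to approximate within $q-\epsilon$, even on acyclic digraphs.*

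### 4.1 Construction.

Use Theorem 11 with a constant $\rho$ such that $\zeta=2^{-\gamma\rho}<\epsilon/q^3$. A *star* is a vertex $w\in W$ with a sequence of incident edges $e_i=u_iw$, $i\in[q]$, where repetitions are allowed. A *filling* of the star is a tuple of labels $(a_1,\dots,a_q)$ with
$$\sigma_{e_1}(a_1)=\dots=\sigma_{e_q}(a_q).$$
Create vertex disjoint arcs of cost $1$, one for each filling of each star. All other arcs will be free. Fix a linear order on the stars.

For each $i\in[q]$ and $u\in U$, list in order the stars with $u_i=u$. Create a *start* vertex and an *end* vertex for $(i,u)$, and add the following *$i$-links*:

- from the start vertex to each filling of the first star;
- from each filling of a star to each filling of the next star that has the same $i$-th label;
- from each filling of the last star to the end vertex.

Add the root $r$ and the terminals $t_1,\dots,t_q$. Implement each $i$-link from $v$ to $v'$ as a dipath $v,y,y',v'$ through two new vertices. Give it the padding arcs $(r,y)$, $(y,t_i)$, and $(y',t_j)$ for all $j\ne i$.

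Finally, join $r$ to every start vertex. Join the start vertex of $(i,u)$ to every $t_j$ with $j\ne i$, and join its end vertex to $t_i$.

Let $k$ be the number of links plus $q|U|$. This is both the out-degree of $r$ and the in-degree of each terminal. The digraph has polynomial size. It is acyclic because links respect the order of the stars.

### 4.2 Analysis.

**Completeness:** Given a labeling that satisfies all edges, buy all free arcs and the induced filling of each star. The cost is the number of stars. The terminal $t_i$ has the following $k$ arc disjoint dipaths:

- $r,y,t_i$ for each $i$-link;
- $r,y,y',t_i$ for each other link;
- a dipath of two arcs through the start vertex of each $(j,u)$ with $j\ne i$;
- for each $u$, a dipath from the start vertex of $(i,u)$ along $i$-links and bought fillings to its end vertex.

**Soundness:** Suppose that the value is at most $\zeta$, and consider a feasible subgraph. Its $k$ dipaths to $t_i$ form a $0/1$ flow that saturates every arc leaving $r$ and every arc entering $t_i$. No flow enters another terminal.

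Consider a $j$-link with $j\ne i$. Its vertex $y'$ has one incoming arc and sends a unit to $t_i$, so $(y',v')$ carries no flow. Its vertex $y$ sends out one unit and receives it from $r$, so $(v,y)$ carries no flow either. On an $i$-link, we may delete the unit of flow on $r,y,t_i$.

It follows that the unit entering the start vertex of $(i,u)$ moves only along $i$-links and bought fillings. It visits every star with $u_i=u$, always with the same $i$-th label. Call this label $f_i(u)$.

Choose a random star. For $i\ne j$,
$$\Pr\big[\sigma_{e_i}(f_i(u_i))=\sigma_{e_j}(f_j(u_j))\big]\le\zeta.$$
Indeed, label $U$ by $f_i$, and label each $w$ by projecting $f_j$ along a random incident edge. The probability above is the expected fraction of edges that this labeling satisfies.

So for at least a $1-q^2\zeta$ fraction of the stars, the $q$ projected labels are all different. Each such star has $q$ different bought fillings. The cost is therefore at least $q(1-q^2\zeta)>q-\epsilon$ times the number of stars. This proves Theorem 3. □
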